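\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{myDef}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Tight Stability Bounds for Efficient Core-selecting Mechanisms in Federated Learning with Lipschitz Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning, a server averages the local models of $n$ participants and rewards them with payments. A core-selecting mechanism keeps these payments close to the VCG-like payments, subject to one stability constraint for every coalition. Each constraint costs a model evaluation, so Ji, Xu, Ge and Li keep only a random sample of them. This protects most coalitions but gives no guarantee for the others. In this paper, we determine how well all coalitions can be protected. We consider one round with bounded local models and a Lipschitz accuracy metric. A mechanism must nearly optimize the core-selecting objective, and its error bounds the violation of every constraint. With equal aggregation weights, the best worst-case error of a mechanism that samples $m$ coalitions in advance is $\Theta(n/\sqrt{\log m})$ for $n^2\le m\le e^{cn}$, where $c>0$ is a constant. If the accuracy metric is also concave, like the negative of a convex test loss, we give an adaptive mechanism with error $O(\sqrt n)$ that evaluates $\tilde O(n^{7/2})$ coalitions. This error is optimal. In dimension of order $n$, an error below $c\sqrt n$ takes exponentially many queries, even when the core is nonempty and the server can query values and gradients at arbitrary models. Without concavity, adaptive evaluation does no better than sampling. For unequal weights $r$, the error of our mechanism is $O(\|r\|_2/\min_i r_i)$, and we give weights with two levels for which this is also optimal.
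\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} learning lets several data owners train one model without pooling their data. Each participant trains locally, and a server averages the resulting models \cite{mcmahan}. Participation is voluntary, so the system lasts only if no group of participants would do much better without the others. The core of a cooperative game expresses this requirement. Core-selecting mechanisms, which were developed for auctions, choose a point of the core close to the Vickrey--Clarke--Groves (VCG) outcome \cite{dayraghavan,daycramton}.

Ji, Xu, Ge and Li \cite{ji} brought these mechanisms to federated learning. In their game, the model of a coalition is a reputation-weighted average of its members' local models. Each member values the amount by which this model is more accurate than its own. The core may be empty, so their mechanism selects a point of the strong $\epsilon$-core by a quadratic program. To avoid evaluating $2^n$ models, they sample $O(n/\delta^2)$ coalitions and prove that the solution is likely to satisfy a $1-\delta$ fraction of the constraints.

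Guarantees of this kind originate in the learning of cooperative games \cite{balcan,balkanski} and were applied to data valuation by Yan and Procaccia \cite{yan}. Gemp et al.\ \cite{gemp} gave iterative methods based on sampling. Recently, Harris, Prasad and Trockman \cite{harris} combined the ellipsoid method with a sampling-based separation oracle, and their guarantee again covers a $1-\delta$ fraction of the coalitions. Ni et al.\ \cite{ni} proposed pruning rules for the least core in federated learning and tested them experimentally. However, a single coalition with a large gain is enough to break the cooperation, and a random sample need not contain it. Kera, Yamauchi and Nagarajan \cite{kera} observed a related effect in experiments, where sampling made it harder to identify players who harm rare coalitions of high value.

In this paper, we ask how far the mechanism of \cite{ji} can be improved when every coalition must be protected. The sampling guarantees above hold for arbitrary games and do not use the fact that the coalition models are averages. We use this fact, together with the assumptions that the local models are bounded and the accuracy metric is Lipschitz. We normalize each valuation to be at most $1$, so that a violation of order $n$ is trivial. Table \ref{tab} compares the guarantees.

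\begin{table}[ht]
\centering
\setlength{\tabcolsep}{2.5pt}
\caption{Stability guarantees. Our rows assume equal weights, normalized Lipschitz instances, $n^2\le m\le e^{cn}$ and $50/\sqrt n\le\delta\le1$.}
\label{tab}
\begin{tabular}{llll}
\hline
 & Coalitions & Violation & Evaluations\\ \hline
\cite{yan,ji} & fraction $1-\delta$ & $0$ & $O(n/\delta^2)$\\
\cite{harris} & fraction $1-\delta$ & small & $\tilde O(n^2/\delta)$\\
Sampling, concave or not & all & $\Theta(n/\sqrt{\log m})$ & $m$\\
Adaptive, not concave & all & $\Theta(n/\sqrt{\log m})$ & $m$\\
Adaptive, concave & all & $\delta n$ & $\tilde O(n/\delta^5)$\\
Adaptive, concave & all & $\Theta(\sqrt n)$ & $n^4$ to $e^{cn}$\\ \hline
\end{tabular}
\end{table}

Our contributions, all under these assumptions, are the following.
\begin{enumerate}
\item We find the limit of sampling. With equal weights and $n^2\le m\le e^{cn}$, the best error obtainable from $m$ coalitions drawn in advance is $\Theta(n/\sqrt{\log m})$. The lower bound holds for every sampling distribution that does not depend on the models, even if the accuracy metric is concave and the core is nonempty.

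\item For a concave accuracy metric, we give an adaptive mechanism with error $O(\Lambda)$ and polynomially many evaluations, where $\Lambda=\|r\|_2/\min_i r_i$ and $r$ is the vector of aggregation weights. Equal weights give $\Lambda=\sqrt n$. The mechanism needs only the accuracies of coalition models, and its cost does not depend on their dimension.

\item We prove that this error is optimal for equal weights and for a family of weights with two levels. For equal weights, a smaller order of error takes $e^{\Omega(n)}$ value and gradient queries in dimension $O(n)$. We also prove that concavity cannot be dropped.
\end{enumerate}

The main technical step is Lemma \ref{lem:key}. Marginal contributions can be poor estimates of the gradient of a nonsmooth function. The lemma bounds their total bias by a $\chi^2$-type quantity, which a logarithmic barrier then cancels. Several tools around this step are known. Stochastic gradient ascent over inclusion probabilities is used in submodular maximization \cite{hassani}, and logarithmic barriers control inverse probabilities in bandit learning \cite{foster}. Our outer loop is constraint generation \cite{dayraghavan} with the entropy argument of totally corrective boosting \cite{warmuth}. Our sampling estimate is a form of Maurey's empirical method \cite{pisier}. The lower bounds hide a random set, as in \cite{svitkina}, and are related to lower bounds for parallel \cite{nemirovski} and integer \cite{basu} convex optimization.

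Section \ref{sec:model} states the model and defines the error of a mechanism. Section \ref{sec:sampling} treats sampling. The adaptive mechanism is given in Section \ref{sec:adaptive}, and the lower bounds for adaptive mechanisms in Section \ref{sec:lower}. Section \ref{sec:conclusion} concludes.

\section{Background and Problem Formulation}\label{sec:model}

We recall the game of \cite{ji} in Section \ref{sec:game} and state the computational problem in Section \ref{sec:problem}. We write $x(S)=\sum_{i\in S}x_i$ and $x^+=\max\{x,0\}$. Norms are Euclidean unless marked otherwise, and $e_i$ is a coordinate vector.

\subsection{Background of the Data Sharing Game}\label{sec:game}

We consider one round after the local models have been submitted, and we use realized accuracies, as Algorithm 2 of \cite{ji} does.

\begin{enumerate}
\item Players: There are participants $N=\{1,\dots,n\}$, where $n\ge4$, and a server $0$ with budget $b_0\in[0,n]$.

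\item Models: Participant $i$ has a local model $\theta_i\in\R^d$ and an aggregation weight $r_i$, such as its reputation. We scale the weights so that $\min_i r_i=1$, and we put $\Lambda=\|r\|\ge\sqrt n$. The model of a nonempty coalition $S$ is
\begin{equation}
\theta_S=\frac{1}{r(S)}\sum_{i\in S}r_i\theta_i .
\end{equation}

\item Valuations: Let $A:\R^d\to\R$ be the accuracy metric and let $a_i=A(\theta_i)$. Participant $i$ has a preference $k_i\in(0,1]$ and values the model of $S$ at
\begin{equation}
v_i(S)=k_i\big(A(\theta_S)-a_i\big)^+ .
\end{equation}

\item Characteristic function: A nonempty coalition $S$, together with the server, is worth $w(S)=b_0+\sum_{i\in S}v_i(S)$.
\end{enumerate}

An instance is \emph{normalized} if $A$ is $L$-Lipschitz and the set of local models has diameter at most $D$, where $LD\le1$. This fixes the unit of accuracy. In a normalized instance, $0\le v_i(S)\le1$ and $b_0\le w(S)\le b_0+n\le2n$. An instance is \emph{concave} if $A$ is concave. For example, the negative logistic or hinge test loss of a linear model with bounded features is concave and Lipschitz. The fraction of correctly classified test points is neither, so our upper bounds do not apply to that metric.

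When proving upper bounds, we translate and rescale the model space and subtract $A(\theta_N)$ from $A$. The game does not change, and we may then assume that
\begin{equation}\label{eq:norm}
A\text{ is $1$-Lipschitz},\quad \|\theta_S\|\le1,\quad |A(\theta_S)|\le1 .
\end{equation}

\subsection{Problem Formulation}\label{sec:problem}

A surplus vector is a vector $\pi=(\pi_0,\dots,\pi_n)\ge0$ with $\pi_0+\pi(N)=w(N)$. It corresponds to the payments $\pi_i-v_i(N)$. It is in the strong $\epsilon$-core if
\begin{equation}\label{eq:core}
\pi(S)+\pi_0+\epsilon\ge w(S),\qquad \emptyset\ne S\subseteq N .
\end{equation}
The core is the case $\epsilon=0$. If $w(S)\le w(N)$ for all $S$, then the core is nonempty, because the server can keep everything. The VCG surplus is $\pi_i^{VCG}=w(N)-w(N\setminus\{i\})$, and the VCG-like payment is $p_i^{VCG}=\pi_i^{VCG}-v_i(N)$. The core-selecting program is
\begin{equation}\label{eq:qp}
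\begin{aligned}
\min\ \ &\sigma(\pi,\epsilon)^2=\sum_{i\in N}(\pi_i^{VCG}+\epsilon-\pi_i)^2\\
\text{s.t.}\ \ &\epsilon\ge0\text{ and $\pi$ is in the strong $\epsilon$-core.}
\end{aligned}
\end{equation}
Let $\sigma^*$ be the optimal value of $\sigma$. The program in \cite{ji} is printed with the opposite sign of $\epsilon$ inside the square. The incentive bound that motivates it (Theorem 4 there) and the accompanying text both concern the distance from $\pi_i$ to $\pi_i^{VCG}+\epsilon$, and we follow them.

\begin{myDef}[Error]\label{def:error}
A pair $(\pi,\epsilon)$ with $\epsilon\ge0$ is \emph{$\eta$-accurate} if $\pi$ is in the strong $(\epsilon+\eta)$-core and
\begin{equation}\label{eq:opt}
\sigma(\pi,\epsilon)\le\sigma^*+\eta/\sqrt n .
\end{equation}
A mechanism has \emph{error} at most $\eta$ on a class of instances if, on each of them, it returns an $\eta$-accurate pair with probability at least $2/3$.
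\end{myDef}

The tolerance in (\ref{eq:opt}) is the length of a change of $\eta/n$ in every participant's surplus. Some condition of this kind is needed, since otherwise the server could keep everything or declare a huge $\epsilon$.

Every mechanism knows $n$, $r$, $k$ and $b_0$, and may be randomized. We count its evaluations of $A$, which are the main cost identified in \cite{ji}. We distinguish three kinds of access.

\begin{itemize}
\item \textbf{Sampling:} The mechanism draws a list of $m$ coalitions from any joint distribution that depends only on $n$, $r$, $k$ and $b_0$. It then sees their accuracies and all local models. One round of the efficient mechanism of \cite{ji} is of this kind.

\item \textbf{Adaptive evaluation:} The mechanism asks for $A(\theta_S)$, where $S$ may depend on the earlier answers.

\item \textbf{First-order access:} On a concave instance, the mechanism sees all local models and adaptively queries arbitrary points of $\R^d$. Each answer consists of the value of $A$ and a supergradient chosen by the oracle.
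\end{itemize}

\section{Core-selecting Mechanisms based on Sampling}\label{sec:sampling}

Sampling gives some protection to every coalition, because a small random part of a coalition has nearly the same average model as the whole.

\begin{theorem}\label{thm:sampleup}
For every $0<t\le n/2$, there is a sampling mechanism with $\lceil 8n4^t\rceil+2n+1$ evaluations and error at most $12\Lambda\sqrt{n/t}$ on normalized instances. In particular, for equal weights and $n^2\le m\le2^n$, $m$ evaluations give error $O(n/\sqrt{\log m})$.
\end{theorem}
\begin{IEEEproof}
Evaluate $N$, the singletons and the sets $N\setminus\{i\}$. Also evaluate $\lceil8n4^t\rceil$ independent random sets $R$, each containing every participant independently with probability $q=t/n$. Let $f(S)=r(S)A(\theta_S)$ and $f(\emptyset)=0$.

Fix a nonempty $S$ and condition on $R\subseteq S$. Then $R$ contains each member of $S$ independently with probability $q$. Put
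\begin{equation*}
x=\sum_{i\in S}r_i\theta_i,\quad x'=\frac1q\sum_{i\in R}r_i\theta_i,\quad s=r(S),\quad s'=\frac{r(R)}q .
\end{equation*}
For nonempty $R$, (\ref{eq:norm}) gives
\begin{equation}
\begin{aligned}
|f(S)-f(R)/q|&\le s\|\theta_S-\theta_R\|+|s-s'|\\
&\le\|x-x'\|+2|s-s'| ,
\end{aligned}
\end{equation}
and the last bound also holds for $R=\emptyset$. By independence, $\E\|x-x'\|^2$ and $\E(s-s')^2$ are at most $\Lambda^2/q$. The left side therefore has second moment at most $9\Lambda^2/q$. With conditional probability at least $3/4$, it is at most $\eta_0=6\Lambda/\sqrt q$.

Give a sample the score $Y=1$ if $R\subseteq S$ and this bound holds, $Y=-1$ if $R\subseteq S$ and it fails, and $Y=0$ otherwise. Since $q\le1/2$, we have $\omega=\Pr[R\subseteq S]\ge(1-q)^n\ge4^{-t}$, and
\begin{equation}
\E\,3^{-Y/2}\le1-\omega+\omega\sqrt3/2\le e^{-\omega/8}.
\end{equation}
By Markov's inequality, the total score is nonpositive with probability at most $e^{-n}$. Since $(2/e)^n<1/3$, with probability at least $2/3$ it is positive for all $S$ at once.

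In that event, the median $\hat f(S)$ of $f(R)/q$ over the samples $R\subseteq S$ is within $\eta_0$ of $f(S)$. Compute $\hat w(S)$ by using $\hat f(S)/r(S)$ in place of $A(\theta_S)$. Since $k(S)\le r(S)$, we get $|\hat w(S)-w(S)|\le\eta_0$. Now solve (\ref{eq:qp}) with $\hat w(S)-\eta_0$ on the right side of (\ref{eq:core}), keeping the exact $w(N)$ in the definition of a surplus vector and the exact VCG surplus in the objective. The true optimum stays feasible, so the output has $\sigma\le\sigma^*$. It violates each true constraint by at most $2\eta_0$.
\end{IEEEproof}

For polynomial $m$, this improves on the trivial error by only a factor $\sqrt{\log n}$. We show next that no sampling mechanism does better. We need a known tail bound and a lemma that underlies all our lower bounds.

\begin{lemma}[Hoeffding \cite{hoeffding}]\label{lem:hoeffding}
Let $Y$ be the sum of $s$ draws without replacement from a finite population contained in an interval of length $\ell$. For $\lambda>0$, we have $\Pr[Y-\E Y\ge\lambda]\le\exp(-2\lambda^2/(s\ell^2))$.
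\end{lemma}

\begin{lemma}\label{lem:two}
Consider two instances with the same $N$ and $b_0$, whose games $w$ and $w'$ satisfy $w(N)=w'(N)$. Suppose that $\theta_N$ is a most accurate coalition model in the first instance, and let $p^{VCG}$ be the VCG-like payments of that instance. For a partition of $N$ into nonempty sets $S$ and $T$, put
\begin{equation}
\begin{aligned}
G&=w'(S)+w'(T)-w'(N)-b_0,\\
\Gamma&=\sqrt n\,\|p^{VCG}\|-p^{VCG}(N).
\end{aligned}
\end{equation}
If one pair $(\pi,\epsilon)$ is $\eta$-accurate for both instances, then $\eta\ge(G-\Gamma)/3$.
\end{lemma}
\begin{IEEEproof}
In the first instance, no participant prefers another coalition model to $\theta_N$. Thus $(b_0,v_1(N),\dots,v_n(N))$ is in the core, and $\sigma^*\le\|p^{VCG}\|$. By (\ref{eq:opt}) and the Cauchy--Schwarz inequality, $\sum_i(\pi_i^{VCG}+\epsilon-\pi_i)\le\sqrt n\|p^{VCG}\|+\eta$. This is equivalent to
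\begin{equation}\label{eq:generous}
\pi(N)\ge w(N)-b_0+n\epsilon-\Gamma-\eta .
\end{equation}
In the second instance, the constraint of $S$ gives $\pi(T)\le w(N)-w'(S)+\epsilon+\eta$, and the constraint of $T$ gives the symmetric bound on $\pi(S)$. Their sum is
\begin{equation}
\pi(N)\le w(N)-b_0-G+2\epsilon+2\eta .
\end{equation}
Together with (\ref{eq:generous}), this gives $3\eta\ge G-\Gamma+(n-2)\epsilon$.
\end{IEEEproof}

We use Lemma \ref{lem:two} in the following way. We draw such a pair of instances at random, with $G-\Gamma\ge g$ in every case, and run the mechanism on both with the same random bits. Suppose that the two outputs coincide with probability at least $3/4$. Each run fails with probability at most $1/3$, so some output is accurate for both instances. The error is therefore at least $g/3$. Dividing both accuracy metrics by a constant divides $G$ and $\Gamma$ by that constant, so we may normalize at the end.

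\begin{theorem}\label{thm:samplelow}
There is a constant $c>0$ such that, for all large $n$ and $2\le m\le e^{cn}$, every sampling mechanism with $m$ evaluations has error at least $cn/\sqrt{\log m}$. This holds on normalized concave instances with equal weights, $k_i\in\{1/2,1\}$, dimension $n+1$ and nonempty core.
\end{theorem}
\begin{IEEEproof}[Proof (Construction)]
Let $h=\lfloor n/4\rfloor$ and $\gamma=1/(10\sqrt{\ln(4m)})\le1/10$. Fix a set $H$ of $2h$ participants with $k_i=1/2$, and let $k_i=1$ for the others. Put $x_i=-1$ on a uniformly random half of $H$, $x_i=1$ on the other half, and $x_i=0$ outside $H$. The local models are $\theta_i=(x_i,e_i-\frac1n\mathbf 1)\in\R\times\R^n$, so $\theta_N=0$. The first and second instances have the metrics
\begin{equation}
A=\min\{A',0\},\qquad A'(\xi,y)=\gamma\xi-\|y\| .
\end{equation}
Both are concave, and $A$ is maximized at $\theta_N$. Direct calculation gives
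\begin{equation}\label{eq:aprime}
|S|\,A'(\theta_S)=\gamma x(S)-\sqrt{|S|(n-|S|)/n}.
\end{equation}
For large $n$, both instances have the same $a_i\le-0.85$, while every coalition with at least two members has accuracy at least $-\gamma-\sqrt{1/2}>-0.85$. Hence the positive parts in the valuations can be dropped, and
\begin{equation}\label{eq:wprime}
w'(S)=b_0+k(S)A'(\theta_S)-\sum_{i\in S}k_ia_i .
\end{equation}
The same formula holds for $w$ with $A$. By (\ref{eq:aprime}), $k(S)A'(\theta_S)\le\gamma|x(S)|\le\gamma(n-|S|)$. Also $-k_ia_i\ge0.4$. Thus $w(S)\le w'(S)\le w'(N)=w(N)$, and both cores are nonempty.

Take $T=\{i:x_i=-1\}$ and $S=N\setminus T$. Then $x(S)=-x(T)=h$, $k(T)/|T|=1/2$ and $k(S)/|S|\ge5/6$. By (\ref{eq:aprime}) and (\ref{eq:wprime}),
\begin{equation}
G=k(S)A'(\theta_S)+k(T)A'(\theta_T)\ge\gamma h/3-\sqrt n .
\end{equation}
Next, $A'(\theta_{N\setminus\{i\}})<0$ and $k(N)=n-h$, so
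\begin{equation}
\begin{aligned}
p_i^{VCG}&=(n-h-k_i)\Big(\frac{\gamma x_i}{n-1}+\frac1{\sqrt{n(n-1)}}\Big)\\
&=\tfrac34(1+\gamma x_i)+O(1/n).
\end{aligned}
\end{equation}
Since $x(N)=0$ and $\|x\|^2\le n/2$,
\begin{equation}
\Gamma\le\tfrac34n\big(\sqrt{1+\gamma^2/2}-1\big)+O(1)\le\tfrac3{16}\gamma^2n+O(1).
\end{equation}
It follows that $G-\Gamma\ge\gamma n/16-O(\sqrt n)$. This is at least $\gamma n/20$ when $m\le e^{cn}$, $c$ is small and $n$ is large.
\end{IEEEproof}
\begin{IEEEproof}[Proof (Indistinguishability)]
The sampled coalitions are independent of $x$, and the two instances have the same local models. Fix a nonempty $S\ne N$ and let $s=\min\{|S|,n-|S|\}$. By (\ref{eq:aprime}), the two answers for $S$ differ only if $\gamma x(S)>\sqrt{s/2}$. Since $x(S)=-x(N\setminus S)$, the variable $x(S)$ is distributed as a sum of at most $s$ draws without replacement from a balanced population of signs. By Lemma \ref{lem:hoeffding}, the answers differ with probability at most $\exp(-1/(4\gamma^2))\le1/(4m)$.

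All $m$ answers thus agree with probability at least $3/4$. Here $LD\le\sqrt{6(1+\gamma^2)}<3$. After dividing the metrics by $3$, Lemma \ref{lem:two} gives error at least $\gamma n/180$.
\end{IEEEproof}

Theorem \ref{thm:samplelow} applies to the first round of the mechanism of \cite{ji}, where all reputations are equal. No change to its sampling distribution, or to the program solved afterwards, can avoid the bound.

\section{Adaptive Core-selecting Mechanism for Concave Accuracy}\label{sec:adaptive}

We now let the server search for a coalition whose constraint is badly violated. The search is not a concave maximization problem, even when $A$ is concave, because the valuations are truncated and the preferences differ from the weights. Moreover, the server sees $A$ only at coalition models. We first solve a general search problem and then reduce ours to it.

Let $M$ be a set of at most $n$ elements, and consider a function on its subsets of the form
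\begin{equation}\label{eq:psi}
\Psi(S)=y(S)+\min_{g\in\mathcal G}\langle g,u(S)\rangle .
\end{equation}
Here the $y_i$ are numbers, the $u_i$ are vectors, and $\mathcal G$ is a nonempty finite subset of the unit ball. The vectors and the set $\mathcal G$ are unknown. We know only positive numbers $s_i$ and $B$ with
\begin{equation}
|y_i|\le s_i,\qquad\|u_i\|\le s_i,\qquad\sum_{i\in M}s_i^2\le B^2 .
\end{equation}
For $q\in(0,1)^M$, let $S$ contain each $i$ independently with probability $q_i$, and define
\begin{equation}\label{eq:V}
V_i=\Psi(S\cup\{i\})-\Psi(S\setminus\{i\})+\frac{s_i^2}{2B}\Big(\frac1{q_i}-\frac1{1-q_i}\Big).
\end{equation}
This is the marginal contribution of $i$ plus the derivative of a logarithmic barrier. The next lemma shows that, in expectation, $V$ points toward every set that beats the current average by more than $B$.

\begin{lemma}\label{lem:key}
For every $Z\subseteq M$ with indicator vector $z$,
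\begin{equation}
\E\langle V,z-q\rangle\ge\Psi(Z)-\E\Psi(S)-B .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For each set $S$, fix a minimizer $g_S$ in (\ref{eq:psi}) and put $\ell_i(S)=y_i+\langle g_S,u_i\rangle$. Then
\begin{equation}\label{eq:tangent}
\Psi(S')\le\sum_{i\in S'}\ell_i(S)\quad\text{for all }S',
\end{equation}
with equality when $S'=S$. Applying this at $S\cup\{i\}$ and at $S\setminus\{i\}$ gives
\begin{equation*}
\ell_i(S\cup\{i\})\le\Psi(S\cup\{i\})-\Psi(S\setminus\{i\})\le\ell_i(S\setminus\{i\}).
\end{equation*}
Denote the expectations of these three terms by $\beta_i$, $\mu_i$ and $\beta_i+h_i$. By independence, $\ell_i(S)$ has conditional mean $\beta_i$ given $i\in S$, and $\beta_i+h_i$ given $i\notin S$. Taking expectations in (\ref{eq:tangent}) with $S'=S$ and with $S'=Z$, we get
\begin{equation*}
\E\Psi(S)=\sum_iq_i\beta_i,\qquad\Psi(Z)\le\sum_{i\in Z}\big(\beta_i+(1-q_i)h_i\big).
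\end{equation*}
Therefore
\begin{equation}\label{eq:bias}
\begin{aligned}
\langle\mu,z-q\rangle&\ge\sum_{i\in Z}(1-q_i)\beta_i-\sum_{i\notin Z}q_i(\beta_i+h_i)\\
&\ge\Psi(Z)-\E\Psi(S)-\sum_i|z_i-q_i|h_i .
\end{aligned}
\end{equation}

We now bound the last sum. Let $X_i$ be the indicator of $i\in S$. The two conditional means give
\begin{equation*}
q_i(1-q_i)h_i=\E[(q_i-X_i)\ell_i(S)]=\E[(q_i-X_i)\langle g_S,u_i\rangle].
\end{equation*}
Define
\begin{equation}
c_i=\frac{|z_i-q_i|}{q_i(1-q_i)},\qquad\chi=\sum_is_i^2\frac{(z_i-q_i)^2}{q_i(1-q_i)} .
\end{equation}
Since $\|g_S\|\le1$ and the $X_i$ are independent,
\begin{equation}\label{eq:chi}
\begin{aligned}
\sum_i|z_i-q_i|h_i&=\E\Big\langle g_S,\sum_ic_i(q_i-X_i)u_i\Big\rangle\\
&\le\Big(\sum_ic_i^2q_i(1-q_i)\|u_i\|^2\Big)^{1/2}\\
&\le\sqrt\chi\le\frac\chi{2B}+\frac B2 .
\end{aligned}
\end{equation}

Finally, for $z_i\in\{0,1\}$ we have the identity
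\begin{equation}
(z_i-q_i)\Big(\frac1{q_i}-\frac1{1-q_i}\Big)=\frac{(z_i-q_i)^2}{q_i(1-q_i)}-1 .
\end{equation}
The barrier terms thus contribute at least $\chi/(2B)-B/2$ to $\langle V,z-q\rangle$. We add this to (\ref{eq:bias}) and apply (\ref{eq:chi}). The terms in $\chi$ cancel, which proves the lemma.
\end{IEEEproof}

Lemma \ref{lem:key} takes the place of concavity in the usual analysis of projected gradient ascent \cite{zinkevich}. The resulting search is Algorithm \ref{alg:ascent}.

\begin{algorithm}[htbp]
\caption{Coalition Search}\label{alg:ascent}
\begin{algorithmic}
\State \textbf{Input:} An oracle for $\Psi$, the bounds $s_i$ and $B$, and a number of steps $J$.
\State $Q\gets\prod_{i\in M}[\frac{s_i}{2B},1-\frac{s_i}{2B}]$ and $q^1\gets(\frac12,\dots,\frac12)$
\For{$j=1,\dots,J$}
\State Draw $S^j$ with inclusion probabilities $q^j$
\State Compute $V^j$ from $S^j$ and $q^j$ by (\ref{eq:V})
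\State $q^{j+1}\gets$ the projection of $q^j+\frac{\sqrt{n/J}}{3B}V^j$ onto $Q$
\EndFor
\State \textbf{Output:} The set $S^j$ with the largest value of $\Psi$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
Algorithm \ref{alg:ascent} evaluates $\Psi$ at most $(n+1)J$ times. With probability at least $1/2$, its output has value at least $\max\Psi-5B-6B\sqrt{n/J}$.
\end{lemma}
\begin{IEEEproof}
Step $j$ evaluates $S^j$ and the sets that differ from it in one element. The marginal contribution of $i$ is at most $2s_i$ in absolute value, and on $Q$ the barrier term is at most $s_i$ in absolute value. Hence $|V_i^j|\le3s_i$ and $\|V^j\|\le3B$.

Let $z$ be the indicator of a maximizer of $\Psi$, and let $\bar z$ be its projection onto $Q$. Then $|z_i-\bar z_i|=s_i/(2B)$, so $\langle V^j,z-\bar z\rangle\le3B/2$. Write $\alpha$ for the step size. Projection does not increase the distance to $\bar z$, so
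\begin{equation*}
2\alpha\langle V^j,\bar z-q^j\rangle\le\|q^j-\bar z\|^2-\|q^{j+1}-\bar z\|^2+9\alpha^2B^2 .
\end{equation*}
Summing and using $\|q^1-\bar z\|^2\le n$ gives $\sum_j\langle V^j,\bar z-q^j\rangle\le3B\sqrt{nJ}$. We apply Lemma \ref{lem:key} conditionally on each $q^j$ and obtain
\begin{equation}
\E\Big[\max\Psi-\frac1J\sum_j\Psi(S^j)\Big]\le\frac52B+3B\sqrt{n/J}.
\end{equation}
The variable in brackets is nonnegative, so Markov's inequality completes the proof.
\end{IEEEproof}

To apply this search to the game, we guess the accuracy of the most dissatisfied coalition and penalize coalitions that fall below the guess.

\begin{lemma}\label{lem:sep}
Consider a normalized concave instance in which $A(\theta_N)$ and all $a_i$ have been evaluated. Let $\pi$ be a surplus vector, let $50\Lambda\le\eta\le n$, and let $I\ge1$ be an integer. Using $O(In^3\Lambda^2/\eta^3)$ adaptive evaluations, we can find a nonempty coalition which, with probability at least $1-2^{-I}$, maximizes $w(S)-\pi(S)$ up to an additive $7\eta/8$.
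\end{lemma}
\begin{IEEEproof}
Put $\Phi(S)=\sum_{i\in S}(v_i(S)-\pi_i)$, which equals $w(S)-\pi(S)-b_0$ for nonempty $S$. For $\tau\in[-1,1]$, let $y_i=k_i(\tau-a_i)^+-\pi_i$ and
\begin{equation}
\Psi_\tau(S)=y(S)-r(S)\big(\tau-A(\theta_S)\big)^+,\quad\Psi_\tau(\emptyset)=0 .
\end{equation}
Since $k_i\le r_i$, we have $v_i(S)\ge k_i(\tau-a_i)^+-r_i(\tau-A(\theta_S))^+$. Thus $\Psi_\tau\le\Phi$ for every $\tau$. Let $\tau$ range over a grid in $[-1,1]$ that starts at $-1$ and has spacing $\eta/(8n)$. If $\tau$ is the largest grid point not above $A(\theta_S)$, then $\Psi_\tau(S)\ge\Phi(S)-\eta/8$.

We check that $\Psi_\tau$ has the form (\ref{eq:psi}). For each nonempty coalition $R$, choose a supergradient $g_R$ of $A$ at $\theta_R$ and put $o_R=A(\theta_R)-\langle g_R,\theta_R\rangle-\tau$. By (\ref{eq:norm}), $\|g_R\|\le1$ and $|o_R|\le3$. Concavity gives
\begin{equation}
r(S)\big(A(\theta_S)-\tau\big)=\min_R\sum_{i\in S}r_i\big(\langle g_R,\theta_i\rangle+o_R\big).
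\end{equation}
So we can take $u_i=\sqrt{10}\,r_i(\theta_i,1)$ and let $\mathcal G$ consist of $0$ and the vectors $(g_R,o_R)/\sqrt{10}$. These vectors are used only in the analysis.

Set $s_i=5r_i$ and $B=5\Lambda$. Then $\|u_i\|\le s_i$ and $y_i\le2\le s_i$. If $y_i<-s_i$, removing $i$ from any set increases $\Psi_\tau$. We may therefore restrict the search to $M=\{i:y_i\ge-s_i\}$.

For each grid point, run Algorithm \ref{alg:ascent} $I$ times with $J=\lceil n(240\Lambda/\eta)^2\rceil$, and keep the output with the largest $\Phi$. This takes $O(In^3\Lambda^2/\eta^3)$ evaluations. Apply Lemma \ref{lem:ascent} at the grid point of an optimal coalition. With probability at least $1-2^{-I}$, the loss in $\Phi$ is at most $\eta/8+25\Lambda+\eta/8\le3\eta/4$.

If the set kept is empty, replace it by the singleton with the smallest $\pi_i$. Since $\pi(N)\le2n$, this loses at most $2\le\eta/8$ more.
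\end{IEEEproof}

It remains to solve (\ref{eq:qp}) with few searches. Let $\mathcal X$ be the set of pairs $(\pi,\epsilon)$ in which $\pi$ is a surplus vector, $0\le\epsilon\le3n$, and $\pi_i\le\pi_i^{VCG}+\epsilon$ for all $i\in N$. The \emph{entropy} of a pair is the Shannon entropy, in nats, of the probability vector
\begin{equation}\label{eq:prob}
(\pi_0,\dots,\pi_n,\epsilon,3n-\epsilon)/(w(N)+3n).
\end{equation}
The adaptive core-selecting mechanism works as follows.

\begin{enumerate}[Step 1:]
\item Evaluate $N$, the singletons and the sets $N\setminus\{i\}$. Store the feasible pair in which the server keeps $w(N)$ and $\epsilon=n$. Let $\sigma_+$ be its value of $\sigma$, and let $\sigma_-=0$.

\item If $\sigma_+-\sigma_-\le\eta/\sqrt n$, return the stored pair. Otherwise, put $\bar\sigma=(\sigma_-+\sigma_+)/2$ and let $\mathcal C$ be the set of pairs in $\mathcal X$ with $\sigma\le\bar\sigma$.

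\item If $\mathcal C$ is empty, set $\sigma_-=\bar\sigma$ and go to Step 2. Otherwise, take the pair of largest entropy in $\mathcal C$ and find a coalition $S$ for it by Lemma \ref{lem:sep}.

\item If the pair violates the constraint of $S$ by more than $\eta/8$, add that constraint to $\mathcal C$ and go to Step 3. Otherwise, store the pair, set $\sigma_+=\bar\sigma$ and go to Step 2.
\end{enumerate}

\begin{theorem}\label{thm:adaptive}
Let $50\Lambda\le\eta\le n$. On normalized concave instances, the mechanism above has error at most $\eta$ and uses
\begin{equation}
O\big(n^5\Lambda^2\eta^{-5}\log^3n\big)
\end{equation}
adaptive evaluations. In particular, error $50\Lambda$ takes $O(n^{7/2}\log^3n)$ evaluations. With equal weights and $50/\sqrt n\le\delta\le1$, error $\delta n$ takes $O(n\delta^{-5}\log^3n)$ evaluations.
\end{theorem}
\begin{IEEEproof}
We first show that $\mathcal X$ contains an optimum of (\ref{eq:qp}). The inequality $\pi_i\le\pi_i^{VCG}+\epsilon$ is the constraint of $N\setminus\{i\}$. For $\epsilon\ge3n$, all constraints hold and all terms $\pi_i^{VCG}+\epsilon-\pi_i$ are nonnegative, because $|\pi_i^{VCG}|\le n$ and $\pi_i\le2n$. So $\epsilon$ can be lowered to $3n$ without increasing $\sigma$.

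Only true constraints are added to $\mathcal C$. Hence $\mathcal C$ can become empty only if $\bar\sigma<\sigma^*$, and $\sigma_-\le\sigma^*$ always holds. The returned pair has $\sigma\le\sigma_+$, so it satisfies (\ref{eq:opt}). Initially $\sigma_+\le2n^{3/2}$, so Step 2 is executed $O(\log n)$ times.

Next, consider two consecutive pairs chosen in Step 3 for the same $\bar\sigma$. The first violates a constraint by more than $\eta/8$, and the second satisfies it. Their vectors (\ref{eq:prob}) are therefore at $\ell_1$-distance at least $\eta/(40n)$. By Pinsker's inequality, entropy is $1$-strongly concave in the $\ell_1$-norm. The first pair maximizes entropy on a convex set that contains the second, so the entropy drops by at least $\frac12(\eta/(40n))^2$. Entropy lies in $[0,\ln(n+3)]$. The total number of searches is thus $O(n^2\eta^{-2}\log^2n)$.

Taking $I=O(\log n)$ in Lemma \ref{lem:sep}, all searches succeed with probability at least $2/3$. In that event, every stored pair violates each constraint by at most $\eta/8+7\eta/8=\eta$. Multiplying the number of searches by their cost gives the stated bound.
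\end{IEEEproof}

The output satisfies $\pi_i\le\pi_i^{VCG}+\epsilon$ exactly, which is the inequality used in the incentive analysis of \cite{ji}. We can also put the $O(n/\delta^2)$ sampled constraints of \cite{ji} into $\mathcal X$ without changing the proof. The uniform convergence argument of \cite[Theorem 5]{ji} applies to every pair that satisfies those constraints. The mechanism then keeps the $\delta$-probable guarantee and also bounds the violation on the remaining coalitions.

\section{Lower Bounds for Adaptive Core-selecting Mechanisms}\label{sec:lower}

The server owns the test set, so it could also evaluate other models or compute gradients. We show that this does not improve the error in Theorem \ref{thm:adaptive}.

Both constructions in this section hide a uniformly random half $Z^*$ of a set $H$ with $t$ elements, where $t$ is divisible by $4$. Call $Z\subseteq H$ \emph{far} if $|Z\triangle Z^*|\ge t/4$. A set fails to be far exactly when $|Z\cap Z^*|-|Z|/2>t/8$. By Lemma \ref{lem:hoeffding}, every fixed $Z$ satisfies
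\begin{equation}\label{eq:far}
\Pr[Z\text{ is not far}]\le e^{-t/16}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let $\rho\ge1$, $n\ge4(\rho+1)$ and $t=4\lfloor n/(4\rho+4)\rfloor$, so that $t\ge n/(4\rho)$. Give $t$ participants weight $\rho$ and preference $\kappa=\min\{1,\rho/12\}$, and give the others weight $1$ and preference $1$. On normalized concave instances of dimension $t+1$, every mechanism with at most $e^{t/16}/4$ first-order queries has error at least
\begin{equation}
\frac{\sqrt{\rho n}}{360}\ge\frac{\Lambda}{360\sqrt2}.
\end{equation}
If $t\ge\max\{\rho^2,144\}$, this holds on instances with nonempty core.
\end{theorem}
\begin{IEEEproof}[Proof (Construction)]
Let $H$ be the group of $t$ participants and let $U$ be the other group, of size $\nu=n-t\ge\rho t$. Note that $\Lambda^2=\nu+\rho^2t\le2\rho n$. The coordinates of the model space are indexed by $\{0\}\cup H$. Participant $j\in H$ has the model $e_j$, and all members of $U$ have the model $e_0$. For $Z\subseteq H$, define the linear function
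\begin{equation}
\phi_Z(\xi)=\frac1{\sqrt t}\Big(\sum_{j\in H\setminus Z}\xi_j+\sum_{j\in Z}\big(\tfrac\rho\nu\xi_0-\xi_j\big)\Big).
\end{equation}
Let $P(\xi)=(2\max_{j\in H}\xi_j-1)^+$. The first and second instances have the concave metrics
\begin{equation}
A=\min_{Z\subseteq H}\phi_Z-P,\qquad A'=\min_{Z\text{ far}}\phi_Z-P .
\end{equation}

For a nonempty coalition $S$, write $R=S\cap H$ and $\lambda=|S\cap U|/\nu$. Then $P(\theta_S)=0$ unless $|R|=1$, and
\begin{equation}\label{eq:phi}
r(S)\phi_Z(\theta_S)=\frac\rho{\sqrt t}\big(|R\triangle Z|-(1-\lambda)|Z|\big).
\end{equation}
Considering each element of $H$ separately shows that $Z=R$ is a minimizer. Hence
\begin{equation}\label{eq:base}
A(\theta_S)=-\frac{\rho(1-\lambda)|R|}{\sqrt t\,r(S)}-P(\theta_S)\le0=A(\theta_N).
\end{equation}
Moreover, $A'(\theta_S)=A(\theta_S)$ whenever $R$ is far. The empty set, the singletons and $H$ are far. In both instances, therefore, $a_i=0$ on $U$, $a_j=-1-1/\sqrt t$ on $H$, and
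\begin{equation}
w(N)=w'(N)=b_0+\kappa(t+\sqrt t).
\end{equation}

We first bound $\Gamma$. By (\ref{eq:base}), removing one member of $H$ from $N$ leaves the accuracy at $0$, so $p_j^{VCG}=0$ on $H$. Removing one member of $U$ lowers the accuracy by at most $1/(\nu\sqrt t)$, and this affects only the valuations of $H$. All members of $U$ thus have the same VCG-like payment, which lies in $[0,\kappa\sqrt t/\nu]$. Since $n\le2\nu$,
\begin{equation}
\Gamma\le\frac{\kappa\sqrt t}\nu(\sqrt{n\nu}-\nu)\le\frac{\kappa\sqrt t}2 .
\end{equation}

Now take $S=U\cup Z^*$ and $T=H\setminus Z^*$. By (\ref{eq:phi}), $r(S)A'(\theta_S)=\rho\sqrt t/4$. Since $r(S)\le3\nu/2$, the members of $U$ together value this model at $\rho\sqrt t/6$ or more, and
\begin{equation}
w'(S)\ge b_0+\rho\sqrt t/6+\kappa(t+\sqrt t)/2 .
\end{equation}
The set $T$ is far, so $A'(\theta_T)=-1/\sqrt t$ and $w'(T)=b_0+\kappa t/2$. Hence $G\ge\rho\sqrt t/6-\kappa\sqrt t/2$, and
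\begin{equation}
G-\Gamma\ge\frac{\rho\sqrt t}6-\kappa\sqrt t\ge\frac{\rho\sqrt t}{12}\ge\frac{\sqrt{\rho n}}{24}.
\end{equation}
\end{IEEEproof}
\begin{IEEEproof}[Proof (Indistinguishability)]
Fix an order on the subsets of $H$. At a point $\xi$, each oracle selects the first set $Z$ that attains its minimum. It returns the value of the metric and the gradient of $\phi_Z$ minus a fixed subgradient of $P$ at $\xi$. This vector is a supergradient. If the set selected for $A$ is far, then the oracle for $A'$ selects the same set and gives the same answer.

Fix the random bits of the mechanism and run it on the first instance. This run does not depend on $Z^*$. By (\ref{eq:far}) and a union bound, all sets selected during the run are far with probability at least $3/4$. In that event, the run on the second instance is identical, by induction on the queries.

Each $\phi_Z$ is $\sqrt2$-Lipschitz, $P$ is $2$-Lipschitz, and the diameter is $\sqrt2$. So $LD<5$. After dividing the metrics by $5$, Lemma \ref{lem:two} gives error at least $\sqrt{\rho n}/360$.
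\end{IEEEproof}
\begin{IEEEproof}[Proof (Nonempty Core)]
By (\ref{eq:base}), $w(S)\le w(N)$ for all $S$. The same holds for $w'(S)$ when $R$ is far. Suppose that $R$ is not far. Then $|R|\le3t/4$. Changing $R$ at $t/4$ elements on which it agrees with $Z^*$ produces a far set $Z$. By (\ref{eq:phi}), $r(S)A'(\theta_S)\le\rho\sqrt t/4$. Since $k(S)\le r(S)$,
\begin{equation}
w'(S)\le b_0+\tfrac14\rho\sqrt t+\tfrac34\kappa(t+\sqrt t).
\end{equation}
If $t\ge\max\{\rho^2,144\}$, then $\rho\le\kappa\sqrt t$, and the right side is at most $w'(N)$. Both cores are therefore nonempty.
\end{IEEEproof}

For equal weights, Theorems \ref{thm:adaptive} and \ref{thm:lower} give a threshold. For large $n$, error $50\sqrt n$ takes polynomially many coalition evaluations, while any error below $\sqrt n/360$ takes more than $e^{n/64}/4$ first-order queries. They also show a cost of reputation weighting. Weights that differ by a factor $\rho$ can multiply the error by $\Omega(\sqrt\rho)$, unless the server makes $e^{\Omega(n/\rho)}$ queries.

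Our last theorem shows that the gain from adaptivity depends on concavity.

\begin{theorem}\label{thm:nonconcave}
There is a constant $c>0$ such that the following holds for all large $n$ and $2\le m\le e^{cn}$. Suppose that a mechanism sees the local models and adaptively evaluates $A$ at $m$ arbitrary points. Then it has error at least $cn/\sqrt{\log m}$ on normalized instances with $r_i=k_i=1$, where $A$ need not be concave and the core may be empty.
\end{theorem}
\begin{IEEEproof}
Let $t$ be the smallest multiple of $4$ that is at least $16\ln(4m)$. We have $t\le n$ when $c$ is small. Let $H=\{1,\dots,t\}$. For each $j\in H$, give $\lfloor n/t\rfloor$ participants the model $e_j\in\R^t$. Give any remaining participants the model $\frac1t\mathbf 1$, which is then $\theta_N$. The two metrics are $A=0$ and
\begin{equation}
A'(\xi)=\Big(\frac1{2\sqrt t}-\Big\|\xi-\frac2t\mathbf 1_{Z^*}\Big\|\Big)^+ .
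\end{equation}
Both vanish at $\theta_N$ and at every local model. Thus $w(N)=w'(N)=b_0$ and $\Gamma=0$. Let $S$ consist of the participants whose model is $e_j$ for some $j\in Z^*$, and let $T=N\setminus S$. Then $|S|\ge n/4$ and $\theta_S=\frac2t\mathbf 1_{Z^*}$, so $G\ge n/(8\sqrt t)$.

Fix a point $\xi$. If two values $Z$ and $Z'$ of the hidden set both make $A'(\xi)$ positive, the triangle inequality gives $\frac2t\sqrt{|Z\triangle Z'|}<1/\sqrt t$, that is, $|Z\triangle Z'|<t/4$. By (\ref{eq:far}), $\Pr[A'(\xi)>0]\le e^{-t/16}\le1/(4m)$. As in the previous proof, the two runs agree with probability at least $3/4$. Since $LD\le\sqrt2$, Lemma \ref{lem:two} gives error at least $n/(24\sqrt{2t})$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we studied how well an efficient core-selecting mechanism can protect every coalition in one round of the data sharing game. For equal weights, bounded models and a Lipschitz accuracy metric, sampling $m$ coalitions gives the optimal error $\Theta(n/\sqrt{\log m})$ throughout the range $n^2\le m\le e^{cn}$. Neither adaptivity nor concavity alone improves this order. Together they reduce the error to $\Theta(\sqrt n)$ with polynomially many evaluations, and a smaller order takes exponentially many queries. For unequal weights, the upper bound becomes $O(\Lambda)$, which is tight for the weights of Theorem \ref{thm:lower}.

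These are worst-case results. We have not optimized the constants or the polynomial number of evaluations, and we have not tested the mechanism experimentally. The lower bounds for concave metrics use nonsmooth functions in high dimension. It remains open how small the error can be for smooth losses or for models of low dimension.

\end{document}
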